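\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Draw}{\mathtt{Draw}}
\newcommand{\spl}{\mathtt{split}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ps}{\Pr\nolimits^{*}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{How Long Can Alice Put Off Choosing Her Mirror?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mirror game two players alternately say numbers from $\{1,\ldots,2n\}$, and whoever repeats a number loses. The known low memory strategies pair up the numbers and answer a number with its partner. We show that such a pairing is unavoidable, even against an opponent who plays uniformly at random, and we determine how early it has to be chosen.

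Suppose that Alice has $m\ge\log n$ bits of memory and unlimited randomness, and draws against the uniform opponent with probability at least $1-1/n$. Then the first $t\le n$ moves, together with her coins so far, determine a matching of the remaining numbers that she is bound to follow: the largest number of half-played pairs in the rest of the game has expectation $O(mn/t)$. This is tight whenever $\log^3 n\le m\le t$ and $n$ is a power of two. The upper bound holds for the second player as well. Conditioned on a draw, a bound of $o(n)$ holds for every strategy with $o(n)$ bits that draws with probability $2^{-o(n)}$.

As an application, let Alice try again after each repetition. If she has $o(n)$ bits and with high probability makes $o(n)$ repetitions against the uniform opponent, then a Bob who sees her memory and coins once can force $(1-o(1))n$ repetitions. Simply reciting $1,2,3,\ldots$ never costs more than $n$.
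\end{abstract}

\section{Introduction}

The mirror game of Garg and Schneider~\cite{GS} is played on the numbers $1,\ldots,2n$. Alice says a number, then Bob says one, and so on. Saying a number for the second time loses, and the game is drawn if the numbers run out first. Bob can draw without remembering the past: he splits the numbers into pairs and always completes the pair that Alice has just started.

For Alice things are harder. Garg and Schneider proved that a deterministic Alice needs $\Omega(n)$ bits of memory. They also showed that with a secret random matching she can draw with high probability using $\tilde O(\sqrt n)$ bits. Feige~\cite{Feige} reduced this to $O(\log^3 n)$, and Menuhin and Naor~\cite{MenuhinNaor} obtained the matching from long lasting secret coins or from cryptography. Magen and Naor~\cite{MagenNaor} studied an \emph{open book} Alice, whose memory and past coins are visible to Bob but whose future coins are not. They proved that with $o(n)$ bits she loses with probability $1-o(1)$.

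\subsection*{What Is Written in the Book?}

The Bob of Magen and Naor opens with uniformly random legal moves, and later switches to an attack based on parity. The random moves are harmless on their own. As Feige observed, his strategy survives a uniformly random Bob even if its matching is fixed and public. Like the other strategies above, it is a mirror strategy with a few repairs.

We ask whether it has to be. Is following a matching the only way to get through the game with little memory, even against a random opponent? If so, at what point is the matching already written in Alice's book? Fresh coins are the one thing that an open book player can hide, so she would like to leave the choice to them for as long as possible.

Some care is needed in saying what it means to follow a matching. Alice can keep a short queue and answer each number a few turns late, so her replies need not be partners of Bob's last move. We therefore count the pairs that are \emph{split}, meaning that one member has been said and the other has not. Also, every finished game follows the matching formed by its own rounds. So the matching has to be named in advance.

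Suppose that Alice has $m\ge \log n$ bits and draws against the uniform Bob with probability at least $1-1/n$. We show that after $t\le n$ moves one can name a matching of the remaining numbers, using only the moves and coins so far, such that
\[
\E\big[\text{largest number of split pairs in the rest of the game}\big]=O(mn/t)
\]
(Theorem~\ref{thm-main} and Corollary~\ref{cor-main}). Thus after any constant fraction of the game she is committed to a mirror up to $O(m)$ exceptions, whatever coins she draws later. For $\log^3n\le m\le t$ and $n$ a power of two, there is a strategy that attains the bound (Theorem~\ref{thm-tight}). The upper bound makes no use of parity, so it also applies to Bob against a uniform Alice. With a weaker error term it applies to players who succeed only with probability $2^{-o(n)}$, conditioned on their success.

We use this to measure how badly Alice loses. Suppose that a repetition is only counted against her, and she tries again. By reciting the numbers in order she makes at most $n$ repetitions. We show that if she has $o(n)$ bits and with high probability makes $o(n)$ repetitions against the uniform Bob, then another Bob forces $(1-o(1))n$ of them (Theorem~\ref{thm-repeat}). He needs a single look at her book, after $o(n)$ moves. All of her later coins may be secret.

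The closest structural result we know of concerns set systems. Garg and Schneider pointed out the resemblance between Bob's strategy and the Eventown formed by unions of pairs. Sudakov and Vieira~\cite{SV} proved uniqueness and stability of this construction when all $k$-wise intersections are required to be even, for $k\ge3$. Such exact parity constraints are not available for a player who may err and who faces only a random opponent.

\paragraph{Outline of the argument:}
Bob can play uniformly by giving each number a random alarm clock and saying a number when its clock rings, if it is still free. Since Alice remembers little, the end of a drawn game resembles a game in which the numbers used earlier are still available. This has two consequences. All numbers are used up at the same rate, and no large set of free numbers can be computed from her memory and the recent moves.

Now run a second copy of Alice on a random part of the numbers whose clocks have rung, in a new order. By the second consequence, nearly everything the copy says has already been said in the real game. So whether a number $a$ has been used is essentially a monotone function of the set of clocks that have rung. By the first consequence, this function grows as slowly as a monotone function can. It therefore depends on just one clock besides that of $a$. The owner of that clock is the partner of $a$.

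\section{Probabilistic Preliminaries}

We write $c$ and $C$ for positive absolute constants, which may change from line to line. A random subset of \emph{density} $p$ contains each element independently with probability $p$.

\subsection{Relative entropy}
We measure the relative entropy $\KL(P'\|P)$ in nats. We use its chain rule, its joint convexity, the bound $\|\sqrt{P'}-\sqrt P\|_2^2\le\KL(P'\|P)$, and the inequality
\begin{equation}\label{eq-dv}
\E_{P'}[f]\le \KL(P'\|P)+\ln \E_P[e^f],
\end{equation}
in which $f$ may take the value $-\infty$. See~\cite{BLM} for these facts and for the next one.

\begin{theorem}[Marton~\cite{Marton}]\label{thm-marton}
Let $P$ be a product distribution on $[0,1]^r$ and let $P'$ be any distribution on $[0,1]^r$. They can be coupled so that the expected number of coordinates in which the two samples differ is at most $\sqrt{r\,\KL(P'\|P)/2}$.
\end{theorem}

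\subsection{Recognizing dictators}
We need a standard consequence of hypercontractivity~\cite[Chapter 10]{ODonnell}.

\begin{theorem}\label{thm-hyper}
If $q$ is a polynomial of degree at most $2$ in independent bits of mean $p\in[0.2,0.8]$, then $\|q\|_2\le C\|q\|_1$.
\end{theorem}

Fix $\sigma\in[0.2,0.3]$ and $\tau\in[0.5,0.6]$. Let $Y$ be a random subset of density $\tau$ of a nonempty finite set, and obtain $X\subseteq Y$ by keeping each element with probability $\sigma/\tau$. For $[0,1]$-valued functions $F,G$ on subsets, put
\[
f=\E F(X),\qquad g=\E G(Y),\qquad \delta=\E\big[F(X)(1-G(Y))\big].
\]
If $F(X)=\one_{b\in X}$ and $G(Y)=\one_{b\in Y}$, then $(f,g,\delta)=(\sigma,\tau,0)$. The next claim is a converse. It is in the spirit of the stability results of Ellis, Keller and Lifshitz~\cite{EKL} and of Lifshitz's treatment of almost monotone functions~\cite{Lifshitz}. The second half of its proof is the standard hypercontractive proof of the Friedgut--Kalai--Naor theorem~\cite{FKN,ODonnell}. What matters for us is that the first order errors are allowed to cancel.

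\begin{claim}\label{claim-dictator}
Let $(F_a,G_a)$ be finitely many such pairs, each on its own ground set. There are elements $b(a)$ of these ground sets such that
\begin{multline*}
\sum_a\Big(\E|F_a(X)-\one_{b(a)\in X}|+\E|G_a(Y)-\one_{b(a)\in Y}|\Big)\\
\le C\Big(\sum_a\big(\delta_a+(f_a-\sigma)^2+(g_a-\tau)^2\big)+\Big|\sum_a(f_a-\sigma)\Big|+\Big|\sum_a(g_a-\tau)\Big|\Big).
\end{multline*}
\end{claim}

\begin{proof}
Consider one pair. Put $v=\sqrt{\sigma(1-\sigma)}$ and $w=\sqrt{\tau(1-\tau)}$. Expand $F$ in products of the variables $(\one_{b\in X}-\sigma)/v$, and $G$ in products of the variables $(\one_{b\in Y}-\tau)/w$. The two variables that belong to the same $b$ have correlation $\rho=\sigma(1-\tau)/(vw)\in[0.4,0.7]$. Define
\[
\eta(F)=\E[F(1-F)]+\sum_{|I|\ge2}\hat F(I)^2,
\]
and define $\eta(G)$ in the same way. By Parseval's identity,
$\sum_{I\ne\emptyset}\rho^{|I|-1}\hat F(I)^2\le f(1-f)-(1-\rho)\eta(F)$. The covariance of $F(X)$ and $G(Y)$ therefore satisfies
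\begin{align*}
f(1-g)-\delta&=\sum_{I\neq\emptyset}\rho^{|I|}\hat F(I)\hat G(I)\\
&\le\frac{\rho vw}{2}\left(\frac{f(1-f)-(1-\rho)\eta(F)}{v^2}+\frac{g(1-g)-(1-\rho)\eta(G)}{w^2}\right).
\end{align*}
Hence $c(\eta(F)+\eta(G))\le\delta+\Psi(f,g)$, where
\[
\Psi(f,g)=\frac{\sigma(1-\tau)}2\left(\frac{f(1-f)}{v^2}+\frac{g(1-g)}{w^2}\right)-f(1-g).
\]
This is a quadratic polynomial with bounded coefficients that vanishes at $(\sigma,\tau)$. Put
\[
\varepsilon=\eta(F)+\eta(G)+\delta+(f-\sigma)^2+(g-\tau)^2.
\]
Expanding $\Psi$ around $(\sigma,\tau)$ and summing shows that $\sum_a\varepsilon_a$ is bounded by the right hand side of the claim. It remains to find, for each pair, an element $b$ with error $O(\varepsilon)$. We may assume that $\varepsilon$ is below a small constant.

Let $L$ be the part of $F$ of degree at most $1$, and let $W=\sum_b\hat F(b)^2=f(1-f)-\eta(F)\ge0.1$. Then
\[
\|L^2-L\|_1\le\|F^2-F\|_1+\|L-F\|_2\,\|L+F-1\|_2=O(\sqrt\varepsilon),
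\]
so $\|L^2-L\|_2^2=O(\varepsilon)$ by Theorem~\ref{thm-hyper}. The coefficient of $\{b,b'\}$ in $L^2-L$ is $2\hat F(b)\hat F(b')$, and thus
\[
W\big(W-\max_b\hat F(b)^2\big)\le W^2-\sum_b\hat F(b)^4=O(\varepsilon).
\]
So $F$ is within $O(\varepsilon)$, in mean square, of a function of one coordinate. Round both functions to $\{0,1\}$. Since $\E[F(1-F)]\le\varepsilon$, we find that $F$ is within $O(\varepsilon)$, in mean absolute value, of a Boolean function of one coordinate. The same holds for $G$.

The values of $f$ and $g$ show that neither Boolean function is constant. Every nonconstant pair other than $(\one_{b\in X},\one_{b\in Y})$ would give $\delta\ge c$, which is impossible.
\end{proof}

\section{The Game Against a Uniform Opponent}

\subsection{Strategies, stages and the book}
We let the game be played on $[N]=\{1,\ldots,N\}$, where $N$ is large and of either parity, with Alice moving first. The mirror game is the case $N=2n$. A strategy for its second player can be regarded as a strategy for Alice with $N=2n+1$ that begins with the extra number.

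Alice has $m$ bits of memory. In each turn she draws new coins, independently of the past, from some finite distribution. Her move and her new memory are arbitrary functions of the turn number, her memory, Bob's last move and \emph{all} the coins she has drawn so far. This is the model of~\cite{MagenNaor}. It includes a random matching oracle, which she may draw in her first turn.

A number is \emph{free} if it has not been said. The \emph{uniform Bob} always says a uniformly random free number. He is Alice's opponent until Section~\ref{sec-repeat}. If Alice repeats a number, we replace her move by the smallest free number, so that the game can always be completed. The event $\Draw$ is that no replacement is needed.

\emph{Stage $k$} is the moment at which $k$ numbers are free and Bob is to move, so $k\equiv N-1 \pmod 2$ and the stages count down. A \emph{round} is a move of Bob together with Alice's reply. We write $T_k$ for the set of free numbers and $x_k$ for Alice's memory at stage $k$.

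Fix an odd $t\le N/2$, and put $r=N-t$ and $T=T_r$. The \emph{book} $\Xi$ consists of the first $t$ moves and the coins that Alice drew during them. It determines $T$ and $x_r$.

\begin{definition}
A \emph{matching} of $T$ is a collection of disjoint pairs that covers all of $T$ except for at most one number. For a matching $M$ and a set $S\subseteq T$, let $\spl_M(S)$ be the number of pairs of $M$ that have exactly one member in $S$.
\end{definition}

Note that $\spl_M(S)=\spl_M(T\setminus S)$ and $\spl_M(S\sd S')\le\spl_M(S)+\spl_M(S')$.

\subsection{Clocks}
From stage $r$ on we implement the uniform Bob as follows. Each $a\in T$ gets an independent \emph{clock} $\omega_a$, uniform in $[0,1]$. At time $\omega_a$ Bob says $a$ if it is free, and Alice replies at once. Let $A_\theta=\{a:\omega_a\le\theta\}$, and let $S_\theta\supseteq A_\theta$ be the set of numbers of $T$ said by time $\theta$.

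\begin{observation}\label{obs-clocks}
\leavevmode
\begin{enumerate}
\item The same joint distribution is obtained as follows. First play against the uniform Bob. Then draw the times of the rounds, independently of the coins and the moves. Finally, give each number of Bob the time of its round as its clock, and give each number that Alice said at time $\theta$ an independent clock, uniform in $(\theta,1]$.
\item The mean of $|T\setminus S_\theta|$ is within $2$ of $(1-\theta)^2r$. Its value is within $r/20$ of $(1-\theta)^2r$ except with probability $e^{-cN}$.
\item The expected time spent at stage $k$ is at most $1/k$.
\end{enumerate}
\end{observation}

\begin{proof}
Given the play up to time $\theta$, the clocks of the $k$ free numbers are independent and uniform in $(\theta,1]$. So the next round occurs at rate $k/(1-\theta)$, and Bob's number in it is uniform and independent of its time. Once Alice has said a number, its clock has no further effect. This gives the first and third items.

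After $i$ rounds the rate is $(r-2i)/(1-\theta)$. Compare this with $h$ pairs of clocks, where a pair is removed when its first clock rings, so that the rate is $(2h-2i)/(1-\theta)$. It follows that the number of rounds by time $\theta$ lies stochastically between the binomial distributions with $h=\lfloor r/2\rfloor$ and $h=\lceil r/2\rceil$ trials and success probability $1-(1-\theta)^2$. This gives the second item.
\end{proof}

\section{Alice Must Follow a Matching}

We first collect what can be deduced directly from the memory bound (Section~\ref{sec-memory}). We then extract the matching (Section~\ref{sec-matching}) and show that the resulting bound is tight (Section~\ref{sec-tight}).

\subsection{Consequences of a short memory}\label{sec-memory}

Fix all of Alice's coins, including the future ones, and fix the play up to a stage $u$. Let $k\le u$ be a stage. For a given $k$-set $W$ to be left at stage $k$, Bob must avoid it in every round. As in the proof of~\cite[Claim 4.1]{MagenNaor}, this gives
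\begin{equation}\label{eq-point}
\Pr[T_k=W]\le\prod_{i=0}^{(u-k)/2-1}\frac{u-k-2i}{u-2i}=\frac{(u-k)!!\;k!!}{u!!},
\end{equation}
where $k!!=k(k-2)(k-4)\cdots$ and $0!!=(-1)!!=1$.

\begin{tcolorbox}
\textbf{The imaginary game $(u,k)$}
\begin{enumerate}
\item All the numbers of $T_u$ are free.
\item Alice is started with a uniformly random memory state, at the turn that follows stage $k$.
\item She and the uniform Bob make $k$ moves in total, with Bob going first.
\end{enumerate}
\end{tcolorbox}

The following comparison is related to the compression arguments used for card guessing in~\cite{MenuhinNaor}.

\begin{claim}\label{claim-imaginary}
For every state $x$ and sequence $y$, the probability that the real game is drawn, $x_k=x$ and the last $k$ moves are $y$ is at most $2^mN$ times the probability that the imaginary game $(u,k)$ has initial state $x$ and moves $y$.
\end{claim}

\begin{proof}
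We may assume that $y$ consists of distinct elements of $T_u$, and that Alice's moves in $y$ are the ones she makes when started from $x$. In the real game $T_k$ must be the set of entries of $y$, and then Bob makes his moves in $y$ with probability at most $1/k!!$. By~\eqref{eq-point} the real probability is at most $(u-k)!!/u!!$.

In the imaginary game Bob's moves have probabilities $1/u,1/(u-2),\ldots$. So the imaginary probability is $2^{-m}(u-k)!!/u!!$ for even $k$, and $2^{-m}(u-k-1)!!/u!!$ for odd $k$. Finally, $(u-k)!!/(u-k-1)!!\le u-k+1\le N$.
\end{proof}

As a first consequence, a set that is fixed in advance cannot be used up early.

\begin{claim}\label{claim-share}
For every fixed $Z\subseteq T_u$,
\[
\Pr\Big[\Draw\text{ and }|Z\cap T_k|<\frac{|Z|k}{8u}\Big]\le2^mN\exp\Big(-\frac{|Z|k}{32u}\Big).
\]
\end{claim}

\begin{proof}
In a drawn game, $Z\cap T_k$ is the set of elements of $Z$ said in the last $k$ moves. In the imaginary game Bob makes at least $k/2$ moves. As long as fewer than $|Z|/2$ elements of $Z$ have been said, each of his moves is in $Z$ with conditional probability at least $|Z|/(2u)$. Apply the Chernoff bound and Claim~\ref{claim-imaginary}.
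\end{proof}

The next claim is the source of the factor $N/t$. For $k=r$ it is essentially the subset avoidance bound of Chakrabarti, Ghosh and Stoeckl~\cite{CGS}. The point is that watching the later moves does not help.

\begin{claim}\label{claim-known}
Fix only Alice's coins. Let $k\le r$ be a stage, and let the set $Z$ be a function of $x_r$ and of the moves between stages $r$ and $k$. Then for every $z$,
\[
\Pr\big[\Draw,\ Z\subseteq T_k\text{ and }|Z|=z\big]\le C\,2^mN e^{-czt/N}.
\]
\end{claim}

\begin{proof}
We may assume that $z\le k$. Then $zt/N\le\min(k,t)$, so we may also assume that $k,t\ge100$. Let $j$ be the largest stage that is at most $\min(k,t/10)$, and let $j'$ be the largest stage that is at most $j/2$. Then $j'/k\ge t/(80N)$. Apply Claim~\ref{claim-share} to the stages $k$ and $j'$. At the cost of probability $2^mNe^{-czt/N}$, we may add to our event the condition $|Z\cap T_{j'}|\ge zt/(640N)$.

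Let $z_i$ be the number of elements of $Z$ that are not said between stages $r$ and $i$. Let $\Lambda$ be the sum of $z_i/i$ over the stages $j'\le i\le j$, and let $J$ be the number of these stages at which Bob says an element of $Z$. There are at least $j/4$ such stages, so on our event $\Lambda\ge z_{j'}/4\ge\lambda$, where $\lambda=zt/(2560N)$.

Both $\Lambda$ and $J$ are functions of $x_r$ and the last $r$ moves, so they are also defined in the imaginary game $(N-1,r)$. In the real game with $Z\subseteq T_k$, Bob hits $Z$ at stage $i$ with conditional probability $z_i/i$. In the corresponding move of the imaginary game he does so with conditional probability at most $z_i/(i+t-1)\le z_i/(10i)$. A bit $B$ of mean $p$ satisfies $\E e^{-B}\le e^{-0.6p}$ and $\E e^{B}\le e^{2p}$. Hence
\[
\E_{\rm real}\big[\one_{Z\subseteq T_k}\,e^{0.6\Lambda-J}\big]\le1
\qquad\text{and}\qquad
\E_{\rm imaginary}\big[e^{J-0.2\Lambda}\big]\le1 .
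\]
When $\Lambda\ge\lambda$, one of the two exponents is at least $0.2\lambda$. By Markov's inequality and Claim~\ref{claim-imaginary}, our event has probability at most $(1+2^mN)e^{-0.2\lambda}$.
\end{proof}

The last claim of this section does not involve memory. It says that split pairs disappear slowly, since Alice needs all of her moves just to keep up with Bob.

\begin{claim}\label{claim-persist}
Fix a matching of an $r$-set, and let the uniform Bob start a game on this set against any player who says only free numbers. Stop after a fixed number of moves that leaves at least $r/10$ numbers free. Let $s_{\max}$ be the largest number of split pairs during this game, and let $s_{\rm end}$ be their number at the end. Then
\[
\E\exp\big(c(s_{\max}-Cs_{\rm end})\big)=O(N^2).
\]
\end{claim}

\begin{proof}
Call a free number \emph{single} if it has no free partner. The number of singles is within one of the number of split pairs. A move lowers it by one if the number said is single, and raises it by one otherwise. So a round changes it by $0$ or $\pm2$, and lowers it only if Bob says a single.

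Suppose that a round starts with $y$ singles. For their number to fall to $y/2$ within $\lfloor r/100\rfloor$ rounds, Bob must say a single in at least $y/4$ rounds that start with at most $y$ singles. In such a round he does so with probability at most $10y/r$. By the Chernoff bound, the fall has probability at most $e^{-cy}$.

The whole game is covered by $60$ periods of this length. So if $s_{\max}=z$ exceeds a large constant and $s_{\rm end}<2^{-61}z$, then such a fall starts in some round with $y\ge2^{-61}z$. This has probability at most $Ne^{-cz}$. Sum over $z\le N$.
\end{proof}

\subsection{Finding the matching}\label{sec-matching}

Let $\G\subseteq\Draw$ be an event that is determined by the coins and the moves. The main case is $\G=\Draw$. Put
\begin{equation}\label{eq-delta}
K=\ln\frac1{\Pr[\G]},\qquad \zeta=1+\sqrt{NK},\qquad \Delta=m+\zeta\log\frac{2N}{\zeta},
\end{equation}
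and assume that $\zeta\le N/2$. Then $K$, $\zeta$ and $\log N$ are all $O(\Delta)$.

For a value $\xi$ of the book that is compatible with $\G$, write $\Ps$ and $\E^*$ for probability and expectation conditioned on $\Xi=\xi$ and on $\G$. The first item of Observation~\ref{obs-clocks} shows that this conditioning changes only the distribution of the coins and the moves. The times of the rounds and the clocks of Alice's numbers are generated as before.

Call a nonnegative function of $\xi$ \emph{small} if its average over $\xi$, conditioned on $\G$, is $O(\Delta N/t)$. Let
\[
K_\xi=\ln\frac1{\Pr[\G\mid\xi]},\qquad\Delta_\xi=K_\xi+\ln(2^mN).
\]
We have $\E[e^{K_\Xi}\mid\G]\le e^K$, so $K_\xi$ has average at most $K$, and $\Delta_\xi$ is small. Since $\Ps$ has density at most $e^{K_\xi}$ with respect to the game conditioned only on $\xi$, Claim~\ref{claim-imaginary} gives the following.

\begin{observation}\label{obs-kl}
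The distribution $\Ps$ has relative entropy at most $K_\xi$ from the real game given $\xi$. For every stage $k\le r$, the $\Ps$-distribution of the coins, $x_k$ and the last $k$ moves has relative entropy at most $\Delta_\xi$ from the imaginary game $(r,k)$, played with coins distributed as they are given $\xi$.
\end{observation}

Under $\Ps$ the clocks need not be independent. By Theorem~\ref{thm-marton} we can extend $\Ps$ with \emph{ideal clocks} $\hat\omega_a$, which are independent and uniform, so that
\begin{equation}\label{eq-ideal}
\sum_{a\in T}\Ps[\omega_a\ne\hat\omega_a]\le\sqrt{NK_\xi}.
\end{equation}
The right hand side has average at most $\zeta$, so it is small. Put $\hat A_\theta=\{a:\hat\omega_a\le\theta\}$.

We first show that all numbers are used up at the same rate.

\begin{claim}\label{claim-marginals}
There are $\sigma\in[0.2,0.3]$ and $\tau\in[0.5,0.6]$, not depending on $\xi$, such that
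\[
\sum_{a\in T}\big(\Ps[a\notin S_\theta]-(1-\theta)^2\big)^2
\]
is small for $\theta=\sigma$ and for $\theta=\tau$.
\end{claim}

\begin{proof}
Under $\Ps$, let $\gamma_i$ be the distribution of Bob's move at stage $i$. Let $\alpha_i$ and $\beta_i$ be the distributions of a uniformly random element of $T_i$ and of $T\setminus T_i$, respectively. Thus $\alpha_i(a)=\Ps[a\in T_i]/i$ and $\beta_i(a)=\Ps[a\notin T_i]/(r-i)$.

Fix a stage $k\in[0.1r,0.8r]$. At a stage $i\le k$ the real Bob is uniform on $T_i$, while the Bob of the imaginary game $(r,k)$ is uniform on $T_i\cup(T\setminus T_k)$. By Observation~\ref{obs-kl}, the chain rule and convexity,
\[
\sum_{i\le k}\KL(\gamma_i\|\alpha_i)\le K_\xi
\quad\text{and}\quad
\sum_{i\le k}\KL(\gamma_i\|\nu_i)\le\Delta_\xi,
\qquad\text{where }\nu_i=\frac{i\alpha_i+(r-k)\beta_k}{i+r-k}.
\]
Hence $\sum_{i\le k}\|\sqrt{\alpha_i}-\sqrt{\nu_i}\|_2^2\le4\Delta_\xi$. For $i\ge0.05r$ all entries of $\alpha_i$ and $\nu_i$ are at most $20/r$. Moreover, $\alpha_i-\nu_i$ is $\alpha_i-\beta_k$ times a scalar that is at least $0.2$. Therefore
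\begin{equation}\label{eq-ab}
\sum_{0.05r\le i\le k}\|\alpha_i-\beta_k\|_2^2=O(\Delta_\xi/N).
\end{equation}
Fix a stage $l\in[0.7r,0.8r]$ and write
\[
\alpha_k-\beta_k=(\alpha_k-\beta_l)+(\beta_l-\alpha_i)+(\alpha_i-\beta_k).
\]
Average over the stages $i\in[0.05r,0.1r]$ and $k\in[0.1r,0.7r]$. By~\eqref{eq-ab}, each of the three terms has mean square norm $O(\Delta_\xi/N^2)$. Since
\[
\Ps[a\in T_k]-\frac kr=\frac{k(r-k)}r\big(\alpha_k(a)-\beta_k(a)\big),
\]
the average of $\sum_a(\Ps[a\in T_k]-k/r)^2$ over these stages $k$ is $O(\Delta_\xi)$.

We pass from stages to times by Observation~\ref{obs-clocks}. The stage at time $\theta$ is independent of the moves, and its mean is within $2$ of $(1-\theta)^2r$. If $\theta$ is uniform in $[0.2,0.6]$, then this stage takes each value in $[0.1r,0.7r]$ with probability $O(1/N)$, and lies outside this range with probability at most $e^{-cN}$. By convexity, the sum in the claim is $O(\Delta_\xi)$ on average over $\theta$. Average over $\xi$ as well, and then choose $\sigma$ and $\tau$.
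\end{proof}

We next compare two games that continue from the same book.

\begin{tcolorbox}
\textbf{The two-run experiment, given $\xi$}
\begin{enumerate}
\item Sample $(\hat A_\tau,A_\tau,S_\tau)$ from $\Ps$.
\item Take an independent $H\subseteq[N]$ of density $\sigma/\tau$, and put $\hat B=\hat A_\tau\cap H$.
\item Sample $(B,D)$ afresh from the $\Ps$-distribution of $(A_\sigma,S_\sigma)$ given $\hat A_\sigma=\hat B$.
\end{enumerate}
\end{tcolorbox}

Since $\hat B$ has density $\sigma$ in $T$, the triple $(\hat B,B,D)$ is distributed as $(\hat A_\sigma,A_\sigma,S_\sigma)$ under $\Ps$.

\begin{claim}\label{claim-tworuns}
The expectation of $|D\setminus S_\tau|$ in the two-run experiment is small.
\end{claim}

\begin{proof}
For any $B\subseteq[N]$ define a distribution $Q(\cdot\mid B)$ on sets as follows. Start a copy of Alice at stage $r$, with the memory $x_r$, her past coins and new future coins. Go through $B$ in random order, and feed her each number that has not yet been said in this simulation. Stop when $B$ is exhausted or $r$ moves have been made, and output the set of all the numbers said. The simulation does not use $T$. Given $A_\sigma=B$, the clocks of $B$ ring in a uniformly random order, and so
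\begin{equation}\label{eq-q}
\Ps[A_\sigma=B,\ S_\sigma=D]\le e^{K_\xi}\,\Pr[A_\sigma=B\mid\xi]\;Q(D\mid B).
\end{equation}

Let $P'$ be the distribution of $(\Xi,\one_\G,A_\tau,S_\tau,H,B,D)$ in the two-run experiment, with $\Xi$ drawn conditioned on $\G$. Define another distribution $P$ on the same tuples. Play the game without conditioning, and take $H$ as before. Put $B=(A_\tau\cap H)\sd E$, where $E\subseteq[N]$ is independent and has density $\zeta/N$. Then draw $D$ from $Q(\cdot\mid B)$.

We claim that $\KL(P'\|P)=O(\Delta)$. Note that every set $E_0\subseteq[N]$ satisfies
\begin{equation}\label{eq-code}
-\ln\Pr[E=E_0]\le|E_0|\ln(N/\zeta)+2\zeta .
\end{equation}
The chain rule gives three contributions.
\begin{enumerate}
\item The first five coordinates contribute at most $K$.
\item By~\eqref{eq-ideal}, the set $B\sd(A_\tau\cap H)$ has expected size at most $2\zeta$ under $P'$. So $B$ contributes $O(\Delta)$ by~\eqref{eq-code}.
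\item By convexity, the contribution of $D$ can only grow if we also condition on $\hat B$. It then equals the conditional mutual information $I(D;\hat B\mid B,\Xi)$, plus the expected relative entropy from $Q(\cdot\mid B)$ of the distribution of $D$ given $(B,\Xi)$. The first term is at most the entropy of $B\sd\hat B$, which is $O(\Delta)$ by~\eqref{eq-ideal} and~\eqref{eq-code}. The second is at most $K$ by~\eqref{eq-q} and the chain rule.
\end{enumerate}

Under $P$, generate the clocks as in the first item of Observation~\ref{obs-clocks}. Fix Alice's coins, the times of the rounds, the clock given to her number in each round, the sets $H$ and $E$, and the randomness of $Q$. Bob still plays uniformly. If the game is over by time $\tau$, then $S_\tau=T$. Otherwise time $\tau$ corresponds to a fixed stage $k$, and $Z=D\setminus S_\tau$ is a function of $x_r$ and the moves between stages $r$ and $k$. Moreover, $D\subseteq T$ implies $Z\subseteq T_k$. Summing Claim~\ref{claim-known} over $z$ gives
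\[
\E_P\Big[\one_{\G}\,\one_{D\subseteq T}\,e^{c|D\setminus S_\tau|t/N}\Big]=O(2^mN^2).
\]
Both indicators equal $1$ under $P'$. By~\eqref{eq-dv}, $\E_{P'}|D\setminus S_\tau|=O(\Delta N/t)$.
\end{proof}

\begin{claim}\label{claim-map}
For each $\xi$ there is a map $b\colon T\to T$ without fixed points such that, writing
\[
\Phi_\theta=\{a\in T:\ \hat\omega_a\le\theta\text{ or }\hat\omega_{b(a)}\le\theta\},
\]
both $\E^*|S_\sigma\sd\Phi_\sigma|$ and $\E^*|S_\tau\sd\Phi_\tau|$ are small.
\end{claim}

\begin{proof}
For $a\in T$ define functions on the subsets of $T\setminus\{a\}$ by
\[
F_a(X)=\Ps[a\in S_\sigma\mid\hat A_\sigma=X],\qquad G_a(Y)=\Ps[a\in S_\tau\mid\hat A_\tau=Y].
\]
We check that the right hand side of Claim~\ref{claim-dictator} is small. In the two-run experiment, $D$ and $S_\tau$ are independent given $\hat A_\tau$ and $H$. So $\delta_a$ is the probability that $a\in D\setminus S_\tau$ given $a\notin\hat A_\tau$, and $\sum_a\delta_a$ is small by Claim~\ref{claim-tworuns}. Next, $f_a=\Ps[a\in S_\sigma\mid a\notin\hat A_\sigma]$, and hence
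\[
(1-\sigma)(\sigma-f_a)=\big(\Ps[a\notin S_\sigma]-(1-\sigma)^2\big)-\Ps[a\in\hat A_\sigma\setminus S_\sigma].
\]
The last probability is at most $\Ps[\omega_a\neq\hat\omega_a]$. By~\eqref{eq-ideal} and Claim~\ref{claim-marginals}, $\sum_a(f_a-\sigma)^2$ is small. By~\eqref{eq-ideal} and the second item of Observation~\ref{obs-clocks}, so is $|\sum_a(f_a-\sigma)|$. The same argument applies to the $g_a$.

Take the elements $b(a)\ne a$ given by Claim~\ref{claim-dictator}. Then
\[
\Ps[a\in S_\sigma\sd\Phi_\sigma]\le\E|F_a(X)-\one_{b(a)\in X}|+\Ps[\omega_a\ne\hat\omega_a],
\]
and similarly for $\tau$. Sum over $a$.
\end{proof}

The map $b$ could still have long cycles, or send many numbers to the same place. We now rule out both possibilities.

\begin{claim}\label{claim-involution}
The number of $a\in T$ with $b(b(a))\ne a$ is small.
\end{claim}

\begin{proof}
Let $V$ be the set of numbers with more than $L$ preimages, where $L$ is a constant to be chosen. Put $R=b^{-1}(V)$, so that $|V|\le|R|/L$. We first show that $|R|$ is small.

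Let $j$ be the largest stage that is at most $r/10$. Consider the event that some set $Z=b^{-1}(V')$ with $V'\subseteq V$ has $|Z|\ge|R|/4$ and $|Z\cap T_j|<|R|/400$. By Claim~\ref{claim-share}, its $\Ps$-probability is at most $e^{\Delta_\xi}\,2^{|R|/L}e^{-c|R|}$. Choose $L$ so that $2^{1/L}\le e^{c/2}$. Then either $|R|=O(\Delta_\xi)$, or this probability is at most $1/12$.

In the second case take $Z=b^{-1}(V\cap\hat A_\tau)\subseteq\Phi_\tau$. Its size is at most $|R|$ and has mean at least $|R|/2$, so it is at least $|R|/4$ with probability at least $1/3$. By Observation~\ref{obs-clocks}, $T_j$ is disjoint from $S_\tau$ with probability at least $11/12$. So with probability at least $1/6$ we have $|\Phi_\tau\setminus S_\tau|\ge|R|/400$. In both cases $|R|=O(\Delta_\xi+\E^*|\Phi_\tau\setminus S_\tau|)$, which is small.

Call a number $a$ \emph{faulty} if $\omega_a\ne\hat\omega_a$, or $a\in S_\sigma\sd\Phi_\sigma$, or $a\in S_\tau\sd\Phi_\tau$. Let $\varphi(a)$ be the $\Ps$-probability of this event. The sum of all the $\varphi(a)$ is small. Suppose that $a'=b(a)$ and $a''=b(a')\ne a$, so that $a,a',a''$ are distinct. Put $\varphi=\varphi(a)+\varphi(a')$, and consider the event
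\[
\mathcal U=\{a'\in S_\sigma,\quad\omega_{a'}>\sigma,\quad a\notin S_\tau\}.
\]
It occurs whenever $\hat\omega_{a''}\le\sigma$, both $\hat\omega_a$ and $\hat\omega_{a'}$ exceed $\tau$, and neither $a$ nor $a'$ is faulty. Hence
\[
\Ps[\mathcal U]\ge\sigma(1-\tau)^2-\varphi\ge0.03-\varphi.
\]
On $\mathcal U$ it was Alice who said $a'$, so its clock had no effect on the game. By the first item of Observation~\ref{obs-clocks}, $\omega_{a'}$ is uniform in $(\sigma,1]$ given $\mathcal U$. It is therefore at most $\tau$ with conditional probability at least $1/4$. When this happens, $a$ or $a'$ is faulty: if $\hat\omega_{a'}=\omega_{a'}$, then $a\in\Phi_\tau\setminus S_\tau$. Thus $\varphi\ge(0.03-\varphi)/4$, which gives $\varphi\ge0.006$.

It follows that the number of $a\notin R$ with $b(b(a))\ne a$ is at most $(1+L)\sum_a\varphi(a)/0.006$, which is small.
\end{proof}

\begin{theorem}\label{thm-main}
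Let Alice have $m$ bits of memory and play on $[N]$ against the uniform Bob. Let $\G\subseteq\Draw$ be an event determined by the coins and the moves, define $\zeta$ and $\Delta$ by~\eqref{eq-delta}, and assume that $\zeta\le N/2$. For every odd $t\le N/2$ there is a matching $M$ of $T_{N-t}$, determined by the first $t$ moves and the coins drawn during them, such that
\[
\E\Big[\max_{k\le N-t}\spl_M(T_k)\ \Big|\ \G\Big]=O\Big(\frac{\Delta N}{t}\Big).
\]
\end{theorem}

\begin{proof}
Given $\xi$, let $M$ be any matching of $T$ that contains every pair $\{a,b(a)\}$ with $b(b(a))=a$. The set $\Phi_\tau$ splits none of these pairs. So $\E^*\spl_M(S_\tau)$ is small, by Claims~\ref{claim-map} and~\ref{claim-involution}. The stage at time $\tau$ is independent of the moves, and lies in $[r/10,r/2]$ with probability at least $1/2$. We can therefore choose, for each $\xi$, a stage $k$ in this range such that
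\[
s_\xi:=\E^*\spl_M(T_k)\le2\,\E^*\spl_M(S_\tau).
\]

For the earlier part of the game, apply Claim~\ref{claim-persist} to the real game between stages $r$ and $k$. By~\eqref{eq-dv} and Observation~\ref{obs-kl},
\[
\E^*\max_{k\le i\le r}\spl_M(T_i)=O(s_\xi+\Delta_\xi).
\]
For the later part, apply it to the imaginary game $(r,k)$, which leaves at least $r/2$ numbers free. When the last $k$ real moves are read as a play of that game, the set of numbers said grows through the sets $T_k\setminus T_i$ and ends at $T_k$. In the same way we get
\[
\E^*\max_{i\le k}\spl_M(T_k\setminus T_i)=O(s_\xi+\Delta_\xi).
\]
Finally, $\spl_M(T_i)\le\spl_M(T_k)+\spl_M(T_k\setminus T_i)$ for $i\le k$, and both $s_\xi$ and $\Delta_\xi$ are small.
\end{proof}

\begin{corollary}\label{cor-main}
Let either player of the mirror game on $2n$ numbers have $m$ bits of memory and face a uniform opponent.
\begin{enumerate}
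\item Suppose that the game is drawn with probability at least $1-1/n$. After any $t$ moves, with $1\le t\le n$, the book determines a matching of the free numbers such that the largest number of split pairs in the rest of the game has expectation $O((m+\log n)n/t)$.
\item Suppose that $m=o(n)$ and the game is drawn with probability $2^{-o(n)}$. Then for some $t=o(n)$ the book determines a matching for which this expectation, conditioned on a draw, is $o(n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\G=\Draw$, with $N=2n$ for Alice and $N=2n+1$ for Bob. In the first case $\zeta=O(1)$, so $\Delta=O(m+\log n)$, and the games that are not drawn add at most $1$ to the expectation. The restriction to odd $t$ is immaterial, since passing to a book that is $O(1)$ moves longer changes only $O(1)$ pairs. In the second case $\Delta=o(n)$, and we take $t$ close to $\sqrt{\Delta N}$.
\end{proof}

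\subsection{The bound is tight}\label{sec-tight}

We use Feige's strategy~\cite[Theorem 1 and Section 3]{Feige} in the following form. Let $n$ be a power of two and let $M_0$ be a matching of $[2n]$. There is a deterministic Alice with $O(\log^3n)$ bits who draws against the uniform Bob with probability at least $1-1/n$. Until she fails, she replies with the $M_0$-partner of Bob's number whenever it is free, and otherwise starts an untouched pair.

The idea is that a single bit can certify that about $n/t$ numbers are all still free. Alice is then at liberty to pair them differently.

\begin{theorem}\label{thm-tight}
Let $n$ be a large power of two, and let $\log^3n\le m\le t\le n$. There is an Alice with $O(m)$ bits who draws against the uniform Bob with probability at least $1-1/n$ and has the following property. For every matching determined by the book after $t$ moves, the largest number of split pairs in the rest of the game has expectation $\Omega(mn/t)$.
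\end{theorem}

\begin{proof}
Put $q=\lceil2n/t\rceil$, so that $2\le q\le3n/t$. Choose $\lfloor m/3\rfloor$ disjoint \emph{blocks}, each a union of $q$ pairs of $M_0$.

\begin{tcolorbox}
\textbf{Alice's strategy for choosing late}
\begin{enumerate}
\item Run Feige's strategy. Mark each block in which a number is said during the first $t$ moves.
\item In your next turn flip a coin. On tails, carry on as before.
\item On heads, let $\phi$ be the permutation that cyclically shifts the larger members of the $q$ pairs in each unmarked block. From now on apply $\phi$ to Bob's moves before passing them to Feige's strategy, and apply $\phi^{-1}$ to its replies.
\end{enumerate}
\end{tcolorbox}

The permutation $\phi$ fixes the numbers of the first $t$ moves. So Feige's strategy still faces a uniform Bob, and the probability of a draw is unchanged. The games that she loses change each expectation below by $O(1)$, and we disregard them. We may also assume that $t$ is odd, as otherwise her next move changes only $O(1)$ pairs.

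Bob avoids a given block during the first $t$ moves with probability at least $(1-2q/n)^{t/2}\ge e^{-6}$. In expectation Alice starts at most two pairs during these moves: one in her first turn, and another each time Bob completes the half-played pair, which has probability at most $1/n$ per round. So the union $W$ of the unmarked blocks has expected size $\Omega(mq)$.

Let $M'$ be the matching of $T$ that Alice follows after the coin flip, and let $M$ be any matching determined by the book. Each number of $W$ has different $M'$-partners for the two outcomes of the coin. Hence, on average over the coin, at least $|W|/4-2$ pairs of $M$ join two different pairs of $M'$.

Let $\Phi$ be the union of the pairs of $M'$ in which some clock is at most $1/2$. Each of the pairs of $M$ just counted is split by $\Phi$ with probability $3/8$. At most one pair of $M'$ is half-played at any stage, so $|\Phi\setminus S_{1/2}|\le1$. Both sets have expected size $3r/4+O(1)$, and therefore $\E|\Phi\sd S_{1/2}|=O(1)$. We conclude that $\E\,\spl_M(S_{1/2})=\Omega(mq)=\Omega(mn/t)$.
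\end{proof}

\section{Forcing Repetitions With One Look at the Book}\label{sec-repeat}

In the \emph{forgiving} mirror game on $N=2n$ numbers, Alice keeps trying until she says a free number. Formally, in each turn her strategy produces an ordering of $[N]$. Her move is the first free number in this ordering, and each number before it counts as a \emph{repetition}. Her new memory may also depend on the number of repetitions in that turn. Bob must say free numbers only.

With $O(\log n)$ bits Alice can recite $1,2,\ldots,2n$, resuming in each turn where she stopped. She then repeats only Bob's numbers, each at most once, and so makes at most $n$ repetitions against any Bob. A low memory strategy that does well against the uniform Bob cannot improve on this.

\begin{theorem}\label{thm-repeat}
In the forgiving game, suppose that Alice has $m=o(n)$ bits of memory, and that against the uniform Bob she makes $o(n)$ repetitions with probability $1-o(1)$. Then there is a Bob against whom she makes at least $(1-o(1))n$ repetitions with probability $1-o(1)$. He sees her memory and past coins only once, after $o(n)$ moves.
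\end{theorem}

\begin{proof}
Let $d=o(n)$ be such that, with probability $1-o(1)$, she makes at most $d$ repetitions against the uniform Bob. Define a player for the ordinary game who guesses the number of repetitions in each turn, simulates Alice accordingly, and says only the number that the guess indicates. The guesses are part of her coins. They form two uniformly random vectors of nonnegative integers, each with sum at most $d$. The first is drawn at the start and covers the first $t$ moves. The second is drawn in her next turn and covers the rest.

Let $\G$ be the event that all the guesses are right and that they add up to at most $d$. Each vector has at most $\binom{n+d}{d}=2^{o(n)}$ values, so $\Pr[\G]=2^{-o(n)}$, uniformly in $t$. Conditioned on $\G$, the simulation is distributed as the forgiving game conditioned on at most $d$ repetitions. On $\G$, the book of the simulating player is determined by Alice's book and her repetitions so far.

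By Theorem~\ref{thm-main} and Markov's inequality, there are therefore an odd $t=o(n)$ and an integer $1\le y=o(n)$ with the following property. From one look after $t$ moves Bob can compute a matching $M$ of $T$ such that, if he plays uniformly, then with probability $1-o(1)$ fewer than $y$ pairs are split at every later stage. Choose an odd $k=2j+1=o(n)$ with $m+y\log(eN/y)=o(k)$.

\begin{tcolorbox}
\textbf{Bob's strategy for forcing repetitions}
\begin{enumerate}
\item Play uniformly until stage $k$. After the first $t$ moves, read the book and compute $M$.
\item At stage $k$, let $Y$ be the set of free numbers that have no free $M$-partner. Its size is odd. Say its smallest element, and pair up the others in increasing order.
\item From then on, answer a number of $Y$ with its new partner, and any other number with its $M$-partner.
\end{enumerate}
\end{tcolorbox}

After the second step all the free numbers are paired, so Bob always has a legal reply. With probability $1-o(1)$ we have $|Y|\le y$.

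Fix $\gamma\in(0,1)$. Also fix all of Alice's coins and the first $t$ moves, which fixes $M$. The last $k$ moves, and hence the set $T_k$, are determined by $Y$, by $x_k$ and by the numbers of repetitions in Alice's last $j$ turns. So the games with $|Y|\le y$ and at most $(1-\gamma)n$ repetitions give rise to at most
\[
\Big(\frac{eN}{y}\Big)^{y}\,2^m\binom{\lfloor(1-\gamma)n\rfloor+j}{j}
\]
values of $T_k$.

Write $r=2h+1$, so that $h=(1-o(1))n$. The bound~\eqref{eq-point} uses only Bob's moves, so it holds in the forgiving game too. It shows that each value of $T_k$ has probability at most
\[
\prod_{i=0}^{h-j-1}\frac{h-j-i}{h-i}=\binom hj^{-1}.
\]
These games therefore have total probability at most
\[
2^{o(j)}\Big(\frac{(1-\gamma)n+j}{h}\Big)^{j}\le2^{o(j)}(1-\gamma/2)^j=o(1).
\]
Bob's strategy does not depend on $\gamma$, and the theorem follows.
\end{proof}

\section{Further Work}

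\noindent
{\bf Players who rarely succeed:}
When the probability of a draw is $e^{-K}$, the bound of Theorem~\ref{thm-main} contains a term of roughly $\sqrt{NK}$, which comes from replacing the conditioned clocks by independent ones. We have shown tightness only for players who almost always succeed. Can $\Delta$ be replaced by $m+K+\log N$?

\medskip\noindent
{\bf One mirror for the whole game:}
By Theorem~\ref{thm-tight}, a matching that is named early may be far from the one that Alice ends up following. In that example, however, she chooses among only $2^{O(m)}$ matchings. For $m\ge\log n$, is there always a list of $2^{O(m)}$ matchings, determined by her coins, such that a typical drawn game follows one of them from start to finish with $O(m)$ split pairs?

\medskip\noindent
{\bf Is reciting optimal?}
Theorem~\ref{thm-repeat} says nothing about strategies that make a linear number of repetitions against the uniform Bob. Can some open book Alice with $o(n)$ bits keep the expected number of repetitions below $0.99n$ against every Bob?

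\begin{thebibliography}{99}

\bibitem{BLM}
St\'ephane Boucheron, G\'abor Lugosi, and Pascal Massart.
\newblock {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}.
\newblock Oxford University Press, 2013.

\bibitem{CGS}
Amit Chakrabarti, Prantar Ghosh, and Manuel Stoeckl.
\newblock Adversarially robust coloring for graph streams.
\newblock In {\em ITCS 2022}. arXiv:2109.11130.

\bibitem{EKL}
David Ellis, Nathan Keller, and Noam Lifshitz.
\newblock Stability versions of Erd\H{o}s--Ko--Rado type theorems via isoperimetry.
\newblock {\em Journal of the European Mathematical Society}, 21, 2019.

\bibitem{Feige}
Uriel Feige.
\newblock A randomized strategy in the mirror game.
\newblock arXiv:1901.07809, 2019.

\bibitem{FKN}
Ehud Friedgut, Gil Kalai, and Assaf Naor.
\newblock Boolean functions whose Fourier transform is concentrated on the first two levels.
\newblock {\em Advances in Applied Mathematics}, 29(3):427--437, 2002.

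\bibitem{GS}
Sumegha Garg and Jon Schneider.
\newblock The space complexity of mirror games.
\newblock In {\em ITCS 2019}, pages 36:1--36:14. arXiv:1710.02898.

\bibitem{Lifshitz}
Noam Lifshitz.
\newblock Hypergraph removal lemmas via robust sharp threshold theorems.
\newblock {\em Discrete Analysis}, 2020.

\bibitem{MagenNaor}
Roey Magen and Moni Naor.
\newblock Mirror games against an open book player.
\newblock In {\em FUN 2022}, pages 20:1--20:12. Numbering follows arXiv:2204.12129.

\bibitem{Marton}
Katalin Marton.
\newblock A simple proof of the blowing-up lemma.
\newblock {\em IEEE Transactions on Information Theory}, 32(3):445--446, 1986.

\bibitem{MenuhinNaor}
Boaz Menuhin and Moni Naor.
\newblock Keep that card in mind: Card guessing with limited memory.
\newblock In {\em ITCS 2022}, pages 107:1--107:28. arXiv:2107.03885.

\bibitem{ODonnell}
Ryan O'Donnell.
\newblock {\em Analysis of Boolean Functions}.
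\newblock Cambridge University Press, 2014.

\bibitem{SV}
Benny Sudakov and Pedro Vieira.
\newblock Two remarks on eventown and oddtown problems.
\newblock {\em SIAM Journal on Discrete Mathematics}, 32(1), 2018.

\end{thebibliography}

\end{document}
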